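# Beyond Identifiability: Axiomatic and Computational Limits of Population-Proportional Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Population-proportional alignment asks a policy to select each of $M$ alternatives with probability at least $\alpha$ times the share of evaluators who rank it first. Kim, Zhang, Ozdaglar and Parrilo showed that no algorithm using pairwise comparisons can guarantee $\alpha>2/M$, because the comparisons may leave these shares undetermined. We study the opposite case, in which the comparisons determine the shares exactly and an unrestricted algorithm attains $\alpha=1$. We show that the barrier returns for two independent reasons. First, every monotone algorithm has $\alpha\le 2/(M-3)$ on some such profile with two evaluators. If monotonicity may fail by a factor $\lambda\in[1,M/2-1]$, the best guarantee lies between $2\lambda/M$ and $2\lambda/(M-3)$. Second, unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm, monotone or not, guarantees $\alpha\ge(2/M)(1+M^{-\kappa})$ on all such profiles, for any fixed $\kappa\in(0,1/2)$. The algorithm of Kim et al. guarantees $2/M$, so it matches both barriers up to a factor $1+o(1)$.

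## 1 Introduction

Preference learning turns pairwise comparisons from many evaluators into a single policy. When evaluators disagree, standard methods can put all probability on an alternative favored by a narrow majority. Kim et al. (2025) proposed *population-proportional alignment* (PPA) as a remedy: each alternative should receive at least a fraction $\alpha$ of its first-choice share. They bound each share by the alternative's worst pairwise score and normalize these bounds to obtain a policy. The resulting algorithm $F^*$ is monotone and Pareto efficient, and it satisfies their axiom of population-bounded manipulability (PBM).

With $M$ alternatives, the guarantee of $F^*$ can be as small as $2/M$. Kim et al. show that no uniform guarantee is better. Their example is a dataset in which every comparison is tied, so that any alternative could be the favorite of half the population. This argument says nothing about informative data. They also note that their bounds give only an outer approximation of the feasible population distributions. One might therefore hope for an algorithm that keeps their axioms and does much better whenever the data allow it.

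The closest earlier limitations do not rule this out. Halpern et al. (2024) prove that rankings of proper subsets of the alternatives cannot locate a plurality winner with worst-case probability above $1/M$. Their proof also rests on indistinguishable populations. Halpern et al. (2025) prove that it is NP-hard to find a mixture of rankings that reproduces given pairwise probabilities exactly. A PPA algorithm needs no such mixture, and to improve on $2/M$ it needs only a slight advantage in locating a popular alternative. Appendix A discusses further related work and the origins of our tools.

### 1.1 Our contribution

Call a profile *identified* if its pairwise comparisons determine all first-choice shares. Perfect alignment on identified profiles is compatible with Pareto efficiency and PBM. We show that adding either of two requirements removes almost all of this advantage.

The first requirement is monotonicity. For $M\ge4$, every monotone algorithm has PPA level at most $2/(M-3)$ on some identified profile (Theorem 3.3). We determine, up to a factor $M/(M-3)$, how much can be recovered by relaxing the axiom. We also show that the bounds of Kim et al. are the smallest monotone upper bounds on the shares at every full-support profile (Proposition 3.4).

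The second requirement is polynomial running time. Unless $\mathsf{NP}=\mathsf{RP}$, no efficient algorithm improves on $2/M$ on all identified profiles, even by a factor $1+M^{-\kappa}$ with fixed $\kappa\in(0,1/2)$ (Theorem 4.1). Assuming only $\mathsf P\ne\mathsf{NP}$, the same holds for deterministic computation on profiles whose data permit a guarantee of at least $2/3$.

**Table 1.** The best PPA level that can be guaranteed on all identified profiles, for $M\ge4$.

| Class of algorithms | Attainable | Unattainable |
|---|---|---|
| Pareto efficient and PBM | $1$ | above $1$ |
| Monotone | $2/M$, by $F^*$ | above $2/(M-3)$ |
| $\lambda$-monotone, $1\le\lambda\le M/2-1$ | $2\lambda/M$ | above $2\lambda/(M-3)$ |
| Polynomial time, if $\mathsf{NP}\neq\mathsf{RP}$ | $2/M$, by $F^*$ | $(2/M)(1+M^{-\kappa})$ for all large $M$, with fixed $\kappa\in(0,1/2)$ |

**Organization of the paper.** Section 2 recalls the model and defines the benchmark. Section 3 treats monotonicity, starting from a small example, and Section 4 treats computation. Deferred proofs are in Appendices B–F.

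## 2 Preliminaries

### 2.1 Profiles, preference learning, and axioms

We use the model of Kim et al. (2025). Let $\mathcal Y$ be a set of $M\ge2$ alternatives. A *profile* $\sigma$ is a distribution over strict rankings of $\mathcal Y$. Its *preference function* and *first-choice shares* are

$$
P^\sigma(y\succ z)=\Pr_\sigma[y\succ z],\qquad w^\sigma_y=\Pr_\sigma[y\text{ is ranked first}].
$$

A *preference learning algorithm* $F$ maps each preference function to a policy, which is a distribution on $\mathcal Y$. Its *PPA level* at $\sigma$ is

$$
\alpha_F(\sigma)=\min_{y:\,w^\sigma_y>0}\frac{F(P^\sigma)(y)}{w^\sigma_y}.
$$

To *raise* $y$ is to move it up in the rankings of some part of the population, keeping the order of the other alternatives. The remaining axioms are as follows.

- **Monotonicity.** Raising $y$ never decreases the probability of $y$.
- **Pareto efficiency.** If $P(y\succ z)=1$, then $F(P)(y)\ge F(P)(z)$.
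- **$(1/2,1/2)$-PBM.** If the evaluators who rank $y$ first in $\sigma$ change their reports arbitrarily, then $y$ receives probability at most $(1+w_y^\sigma)/2$.

### 2.2 Two preference learning algorithms

The feasible set of a preference function $P$ is the polytope $\mathcal W(P)=\{w^\sigma:P^\sigma=P\}$.

**Definition 2.1 (Identified profile).** A preference function $P$, and any profile inducing it, is *identified* if $\mathcal W(P)$ is a single point.

Define

$$
u_y=\min_{z\ne y}P(y\succ z),\qquad v_y=\max_{w\in\mathcal W(P)}w_y,\qquad U=\sum_yu_y,\qquad V=\sum_yv_y .
$$

The algorithm of Kim et al. is $F^*(P)=u/U$. They show that it is monotone: raising $y$ cannot decrease $u_y$ or increase any other $u_z$. Using the exact feasible set instead gives $F^{\rm opt}(P)=v/V$.

Let $\alpha^{\rm opt}(P)$ be the largest PPA level that one policy can guarantee on all profiles inducing $P$.

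**Proposition 2.2.** *We have $1\le V\le U\le M/2$ and $\alpha^{\rm opt}(P)=1/V$. On every profile inducing $P$, the level of $F^{\rm opt}$ is at least $1/V$, and the level of $F^*$ is at least $1/U\ge2/M$. Both algorithms are Pareto efficient and satisfy $(1/2,1/2)$-PBM.*

Appendix B gives the proof, which follows the arguments of Kim et al. In particular, $F^{\rm opt}$ has level $1$ on every identified profile.

## 3 Axiomatic limits of population-proportional alignment

### 3.1 Motivating example with two evaluators

Let $M\ge4$ and $\mathcal Y=B\cup\{a,b,c\}$, with $|B|=M-3$. For $i\in B$, let $R_i$ list $B\setminus\{i\}$ in any order, and let $\overline{R_i}$ be the reversed list. The profile $\sigma^i$ gives weight $1/2$ to each of the rankings

$$
i\succ R_i\succ c\succ a\succ b,
\qquad\qquad
a\succ\overline{R_i}\succ b\succ i\succ c. \tag{1}
$$

**Lemma 3.1.** *The profile $\sigma^i$ is identified, with $w_i=w_a=1/2$.*

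*Proof.* Take any profile with the same preference function. The event $E=\{b\succ i\}$ has probability $1/2$. Every $y\notin\{i,c\}$ either equals $b$ or is unanimously above $b$, so $y\succ i$ on $E$. Since $P(y\succ i)=1/2$, we must have $i\succ y$ off $E$. Also $i\succ c$ unanimously. Thus $i$ is first exactly off $E$, and $w_i=1/2$. The same argument with $(a,c,b)$ in place of $(i,b,c)$ gives $w_a=1/2$. ∎

The data show that only two alternatives are anyone's first choice. Nevertheless, $u_y=1/2$ for all $M-2$ alternatives in $B\cup\{a\}$, and $u_b=u_c=0$. So $F^*$ has level $2/(M-2)$ on a profile where $F^{\rm opt}$ has level $1$.

### 3.2 Balancing PPA and monotonicity

A loss of this size is unavoidable for every monotone algorithm. To quantify the conflict, we allow bounded violations of the axiom.

**Definition 3.2 ($\lambda$-monotonicity).** For $\lambda\ge1$, an algorithm $F$ is *$\lambda$-monotone* if $F(P^{\sigma'})(y)\ge F(P^\sigma)(y)/\lambda$ whenever $\sigma'$ is obtained from $\sigma$ by raising $y$.

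The case $\lambda=1$ is monotonicity.

**Theorem 3.3 (PPA versus monotonicity).** *Let $M\ge4$ and $\lambda\ge1$.*

1. *Every $\lambda$-monotone algorithm has PPA level at most $2\lambda/(M-3)$ on some identified profile with two equally weighted evaluators.*
2. *If $\lambda\le M/2-1$, some $\lambda$-monotone algorithm has level at least $2\lambda/M$ on all identified profiles. It is also Pareto efficient, satisfies $(1/2,1/2)$-PBM, and has level at least $2/M$ on all profiles.*

The proof is in Appendix C. For the first part, swapping $i$ with $b$ in the second ranking of (1) removes every trace of $i$ from the pairwise data. Monotonicity forces the algorithm to keep its probability for $i$ after this swap, and it must do so for all $M-3$ choices of $i$ at once.

Thus every monotone algorithm falls short of $\alpha^{\rm opt}$ by a factor of at least $(M-3)/2$ on some profile. By Proposition 2.2, $F^*$ never falls short by more than $M/2$.

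### 3.3 Tightness of the outer approximation under monotonicity

Although $u_y$ can be far above $v_y$, it is the best monotone bound at every profile of full support.

**Proposition 3.4.** *Fix $y$, and let $\hat u$ be a real-valued function of the preference function. Suppose that $\hat u(P^\sigma)\ge w_y^\sigma$ for all $\sigma$, and that raising $y$ never decreases $\hat u$. Then $\hat u(P^\sigma)\ge u_y(P^\sigma)$ whenever $\sigma$ gives positive weight to every ranking.*

Appendix D gives the proof. The bound $u_y$ itself satisfies both hypotheses.

## 4 Computational limits of population-proportional alignment

### 4.1 Hardness on identified profiles

Theorem 3.3 suggests giving up monotonicity. We now show that this does not help an efficient algorithm in the worst case.

The input is a matrix $P$ of rational numbers. An algorithm $F$ is *efficiently computable* if a deterministic polynomial-time procedure outputs the vector $F(P)$. It is *efficiently samplable* if a randomized polynomial-time procedure outputs an alternative with distribution $F(P)$.

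**Theorem 4.1 (PPA versus computation).** *Fix $\kappa\in(0,1/2)$, and consider the guarantee*

$$
\alpha_F(\sigma)\ge\frac2M\left(1+M^{-\kappa}\right). \tag{2}
$$

1. *If an efficiently computable or efficiently samplable algorithm satisfies (2) on all identified profiles with sufficiently large $M$, then $\mathsf{NP}=\mathsf{RP}$.*
2. *If an efficiently computable algorithm satisfies (2) on all profiles with $\alpha^{\rm opt}(P^\sigma)\ge2/3$ and sufficiently large $M$, then $\mathsf P=\mathsf{NP}$.*

*Both conclusions hold even if (2) is required only for those profiles that consist of at most $M$ equally weighted evaluators.*

No other axiom is assumed. The theorem also limits attempts to tighten the outer approximation.

**Corollary 4.2.** *Fix $\epsilon\in(0,1/2)$. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time computable bounds $\hat u_y(P)\ge v_y(P)$ satisfy $\sum_y\hat u_y(P)\le(1/2-\epsilon)M$ for all identified $P$ with sufficiently large $M$.*

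Indeed, normalizing such bounds would give level at least $2/((1-2\epsilon)M)$ on identified profiles. For comparison, the exact bounds sum to $1$ on these inputs, and the bounds $u_y$ sum to at most $M/2$.

### 4.2 Hiding a large group in pairwise data

The reduction hides the favorite of almost half the population among almost all of the alternatives. For a formula $\varphi$, call a binary string *extendable* if it is a prefix of a satisfying assignment.

**Lemma 4.3.** *Let $\varphi$ be a 3-CNF formula with $n\ge3$ variables and no repeated clauses. Let $1\le k\le n$, let $B\subseteq\{0,1\}^k$ be nonempty, and let $L\ge n$ be an integer. In time polynomial in $n$, $|B|$ and $L$, one can compute a matrix $Q$ on a set of $|B|+O(n^3L)$ alternatives containing $B$, with the following properties.*

1. *If $j^*\in B$ is extendable, then $Q=P^\sigma$ for a profile $\sigma$ with $O(n^6(L+n^7))$ equally weighted evaluators and $w^\sigma_{j^*}\ge1/2-O(n^7/L)$.*
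2. *If $j^*$ is the only extendable string in $B$, then $\alpha^{\rm opt}(Q)\ge2/3$.*
3. *If, in addition, every satisfying assignment has prefix $j^*$, then $Q$ is identified.*

*The implied constants are absolute.*

The construction is in Appendix E. Each ranking contains a window of auxiliary alternatives, called items, and each $j\in B$ lies above or below the whole window. The matrix prescribes how often $j$ loses to each item. A string that is not extendable must incur most of these losses one item at a time, which keeps it below the window for almost half the population. Under the hypothesis of part 3, $j^*$ must incur all its losses together, among a few evaluators whose rankings encode a satisfying assignment. It is then above the window whenever the other strings incur those separate losses.

An algorithm satisfying (2) must give $j^*$ more than the average probability on $B$. The least likely string can therefore be discarded safely. Appendix F repeats this step to search for a satisfying assignment, which proves Theorem 4.1.

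## 5 Conclusion and future directions

The $2/M$ barrier persists when pairwise comparisons determine the population shares. On identified profiles, the guarantee of $F^*$ is optimal up to a factor $1+o(1)$ among monotone algorithms. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm improves it by a constant factor either.

These are worst-case results. The hard profiles are specially constructed and use unanimous comparisons, so better guarantees may be possible on natural restricted domains. It also remains open where the monotone optimum lies in $[2/M,\,2/(M-3)]$, and whether Theorem 4.1 extends to any $\kappa\ge1/2$.

## Appendix A. Additional related work

**Monotonicity in preference learning.** Holliday et al. (2026) analyze DPO and Nash learning from human feedback as probabilistic voting rules, and determine how much regularization makes the latter monotone. Theorem 3.3 concerns a different question: what monotonicity costs an arbitrary pairwise algorithm.

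**The linear ordering polytope.** The set of preference functions is the linear ordering polytope. Representing the vertices of a graph by pairs of alternatives, so that the reversed pairs form a stable set, is an established device in its study (Koppen, 1995). Maksimenko (2017) embeds Boolean quadric polytopes as faces of this polytope. Appendix E uses the stable-set device to make a ranking encode an assignment. The propagation of comparisons through unanimous pairs, as in Lemma 3.1, resembles Gallai's (1967) forcing relation.

**Tools from complexity theory.** The sample space with limited independence is the polynomial construction of Joffe (1974). Pruning a list of prefixes is standard in work on membership comparable sets (Beigel et al., 1995; Ogihara, 1995). We also use the following form of the theorem of Valiant and Vazirani (1986): if a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable 3-CNF formula with probability at least $2/3$, then $\mathsf{NP}=\mathsf{RP}$. Here and throughout, clauses have at most three literals.

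## Appendix B. Proof of Proposition 2.2

An evaluator who ranks $y$ first prefers it to every other alternative. Hence $w_y\le v_y\le u_y$ for all $w\in\mathcal W(P)$, and $1\le V\le U$. For distinct $y,z$,

$$
u_y+u_z\le P(y\succ z)+P(z\succ y)=1 .
$$

Summing over unordered pairs gives $(M-1)U\le\binom M2$, so $U\le M/2$.

A policy $\pi$ guarantees level $\alpha$ on all profiles inducing $P$ exactly when $\pi(y)\ge\alpha v_y$ for every $y$. Summing shows that $\alpha\le1/V$, and $\pi=v/V$ attains this value. Likewise, $u/U$ guarantees $1/U$.

If $P(y\succ z)=1$, then $v_z=u_z=0$. Both algorithms are therefore Pareto efficient.

Finally, suppose the group ranking $y$ first in $\sigma$ changes its reports, and let $v'$ be computed from the new preference function. The other groups are unchanged, so $v'_z\ge w^\sigma_z$ for $z\ne y$. Since $v'_y\le1$,

$$
\frac{v'_y}{v'_y+\sum_{z\ne y}v'_z}\le\frac1{2-w_y^\sigma}\le\frac{1+w_y^\sigma}2 .
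$$

The same argument applies to $u'$. ∎

## Appendix C. Proof of Theorem 3.3

**Part 1.** Raise $i$ above $b$ in the second ranking of (1). The two rankings become

$$
i\succ R_i\succ c\succ a\succ b,
\qquad\qquad
a\succ\overline{R_i}\succ i\succ b\succ c .
$$

In their preference function $P^\circ$, every member of $B$ beats $b$ and $c$ unanimously, $a$ beats $b$ unanimously, and every other pair is tied. In particular, $P^\circ$ does not depend on $i$.

Choose $i\in B$ with $F(P^\circ)(i)\le1/(M-3)$. By $\lambda$-monotonicity, $F(P^{\sigma^i})(i)\le\lambda/(M-3)$. By Lemma 3.1, $\sigma^i$ is identified and $w_i^{\sigma^i}=1/2$. Therefore $\alpha_F(\sigma^i)\le2\lambda/(M-3)$.

**Part 2.** Put $\theta=(\lambda-1)/(M/2-1)\in[0,1)$, so that $1-\theta+\theta M/2=\lambda$. Define

$$
G(P)=\begin{cases}(1-\theta)F^*(P)+\theta F^{\rm opt}(P)&\text{if }P\text{ is identified},\\ F^*(P)&\text{otherwise}.\end{cases}
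$$

At each input, $G$ is a convex combination of $F^*$ and $F^{\rm opt}$. By Proposition 2.2, it is Pareto efficient, satisfies $(1/2,1/2)$-PBM, and has level at least $2/M$. On identified inputs $F^{\rm opt}(P)=w$, so the level is at least $(1-\theta)2/M+\theta=2\lambda/M$.

On identified inputs we also have $w_y\le u_y\le(M/2)F^*(P)(y)$, and hence

$$
(1-\theta)F^*(P)(y)\le G(P)(y)\le\lambda F^*(P)(y). \tag{3}
$$

Moreover, $1-\theta\ge1/\lambda$, because this inequality rearranges to $(\lambda-1)(M/2-1-\lambda)\ge0$.

Now raise $y$, changing $P$ to $P'$. Neither the probability of $y$ under $F^*$ nor its true first-choice share decreases. If both inputs are identified, or neither is, it follows that $G(P')(y)\ge G(P)(y)$. If only $P$ is identified, the upper bound in (3) gives

$$
G(P)(y)\le\lambda F^*(P')(y)=\lambda G(P')(y).
$$

If only $P'$ is identified, the lower bound gives

$$
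G(P')(y)\ge(1-\theta)F^*(P)(y)\ge G(P)(y)/\lambda .
$$

Thus $G$ is $\lambda$-monotone. ∎

## Appendix D. Proof of Proposition 3.4

Let $\sigma$ give weight at least $m>0$ to every ranking, and write $u_y=u_y(P^\sigma)$. Form a profile $\rho$ by drawing a ranking from $\sigma$ and then moving $y$ to the top with probability $u_y$ and to the bottom otherwise. Then $w_y^\rho=u_y$. Comparisons not involving $y$ are unchanged, and

$$
\Delta_z:=P^\sigma(y\succ z)-P^\rho(y\succ z)=P^\sigma(y\succ z)-u_y\in[0,1]\qquad(z\ne y).
$$

Let $\sigma_t=(1-t)\rho+t\sigma$, and fix $\epsilon\in(0,1)$. For $t\in[\epsilon,1)$, every ranking has weight at least $\epsilon m$ in $\sigma_t$. Take $0<\eta\le\min\{\epsilon m,1-t\}$. For each $z\ne y$, choose a ranking with $z$ immediately above $y$, and swap the two in a portion of that ranking of weight $\eta\Delta_z$. The chosen rankings are distinct, so these changes can be made together.

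This operation raises $y$ and produces the preference function $P^{\sigma_{t+\eta}}$. Hence $\hat u(P^{\sigma_{t+\eta}})\ge\hat u(P^{\sigma_t})$. Finitely many such steps give

$$
\hat u(P^\sigma)\ge\hat u(P^{\sigma_\epsilon})\ge w_y^{\sigma_\epsilon}\ge(1-\epsilon)u_y .
$$

Let $\epsilon\to0$. ∎

## Appendix E. Proof of Lemma 4.3

### E.1 Construction of the alternatives

**A small sample space.** Let $N=2^{\lceil\log_2n\rceil}$ and $H=N^6=O(n^6)$. Fix distinct $\gamma_1,\dots,\gamma_n\in\mathbb F_N$ and a nonzero $\mathbb F_2$-linear map $\ell:\mathbb F_N\to\mathbb F_2$. For a uniformly random polynomial $g$ over $\mathbb F_N$ of degree at most five, set $\xi_t(g)=\ell(g(\gamma_t))$. By interpolation, any six or fewer coordinates of $\xi(g)$ are independent uniform bits. The zero polynomial has probability $1/H$, and $\xi(0)=0$.

**Items and modes.** The *items* are the following alternatives:

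- a single item $c$;
- $d_l$ for each $l\in[L]$;
- $e_{t,b}$ for each $t\in[k]$ and $b\in\{0,1\}$;
- $f_C$ for each clause $C$.

For $j\in B$, define

$$
D_j=\{c\}\cup\{d_l:l\in[L]\}\cup\{e_{t,j_t}:t\in[k]\}.
$$

A *configuration* is a pair $(\mu,x)$, where $x\in\{0,1\}^n$ and $\mu$ is one of the modes below. It determines which items are *active*.

| Mode $\mu$ | Probability $\nu(\mu)$ | Active items |
|---|---|---|
| $\mathrm{main}(l)$, $l\in[L]$ | $\delta$ | $d_l$ |
| $\mathrm{fill}(t,b)$, $t\in[k]$, $b\in\{0,1\}$ | $\delta$ | $e_{t,b}$ |
| $\mathrm{match}$ | $H\delta$ | $c$; every $d_l$; $e_{t,x_t}$ for every $t\in[k]$; $f_C$ for every $C$ violated by $x$ |
| $\mathrm{differ}(t)$, $t\in[k]$ | $H\delta$ | $c$; $e_{t,1-x_t}$; $f_C$ for every $C$ violated by $x$ |
| $\mathrm{idle}$ | $(L+k-1)\delta$ | none |

These probabilities sum to one for

$$
\delta^{-1}=2L+3k-1+(k+1)H .
$$

In particular, $1/2-O(n^7/L)\le L\delta\le1/2$.

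Add three separators $z_1,z_2,z_3$ and one further alternative $a$, none of which is an item. Declare $a$ active exactly when the mode is not a main mode.

**States.** A *state* is a triple $s=(\mu,T,\tau)$, where $\mu$ is a mode, $T\subseteq[n]$ has size three, and $\tau\in\{0,1\}^T$. A configuration $(\mu,x)$ *selects* the states $(\mu,T,x|_T)$. Two states *conflict* if their modes differ or their assignments disagree on a common variable. Add two alternatives $p_s,q_s$ for every state $s$.

Let $y$ be an item or $a$. Its activity depends only on the mode and on at most three fixed variables. Choose a three-element set $T_y$ containing these variables. A state $(\mu,T_y,\tau)$ *triggers* $y$ if $y$ is active in the configurations selecting that state.

The alternatives outside $B$ are called *auxiliary*. There are $L+3k+2$ modes and $O(n^3)$ clauses, so there are $O(n^3L)$ auxiliary alternatives.

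**Rankings.** A configuration and a set $S\subseteq B$ define the following blocks, from top to bottom:

1. $a$, if active;
2. $B\setminus S$;
3. $z_1$;
4. the active items;
5. $z_2$;
6. $S$;
7. $p_s$ for the unselected states;
8. $q_s$ for the selected states;
9. $p_s$ for the selected states;
10. $z_3$;
11. the inactive items, and $a$ if inactive;
12. $q_s$ for the unselected states.

Auxiliary alternatives in the same block follow one fixed global order. Blocks 2 and 6 are both in lexicographic order or both in reverse lexicographic order, according to a fair coin.

### E.2 Construction of the matrix

For auxiliary alternatives $y,y'$, let $Q(y\succ y')$ be the probability that $y$ precedes $y'$ in the ranking above, when $\mu\sim\nu$ and $x$ is independent and uniform. This order does not depend on $S$. The block of an auxiliary alternative is determined by $\mu$ and at most three fixed bits of $x$. So each such entry can be computed by enumerating the modes and at most six bits.

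For distinct $j,j'\in B$, every item $y$, and every state $s$, set

$$
\begin{gathered}
Q(y\succ j)=\delta\,\mathbf 1\{y\in D_j\},\qquad Q(z_1\succ j)=Q(z_2\succ j)=(L+k)\delta,\\
Q(a\succ j)=1-L\delta,\qquad Q(j\succ j')=\tfrac12,\\
Q(j\succ z_3)=Q(j\succ p_s)=Q(j\succ q_s)=1 .
\end{gathered} \tag{4}
$$

Complete the matrix by $Q(y'\succ y)=1-Q(y\succ y')$. This takes polynomial time and uses no satisfying assignment.

The block order and (4) show that the following comparisons have value $1$ in $Q$:

- **(U1)** $p_s\succ q_{s'}$ whenever $s$ and $s'$ conflict, since such states are never both selected;
- **(U2)** $y\succ q_s$ whenever $s$ triggers $y$;
- **(U3)** $p_s\succ z_3$ for every $s$, $j\succ z_3$ for every $j\in B$, and $z_2\succ z_3$;
- **(U4)** $z_1\succ y$ for every auxiliary $y\notin\{a,z_1\}$.

The block order also gives the identities

$$
Q(q_s\succ p_s)=\nu(\mu)/8\qquad\text{for }s=(\mu,T,\tau), \tag{5}
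$$

$$
Q(y\succ z_3)=\sum_{s\text{ triggers }y}Q(q_s\succ p_s)\qquad\text{for }y\text{ an item or }a, \tag{6}
$$

$$
Q(y\succ z_2)=Q(y\succ z_3)\ \text{ for items }y,\qquad Q(a\succ z_1)=Q(a\succ z_3)=1-L\delta. \tag{7}
$$

### E.3 A profile inducing the matrix

Let $x^*$ be a satisfying assignment with prefix $j^*\in B$. For every $j\in B\setminus\{j^*\}$, fix an index $t(j)\in[k]$ at which $j$ and $j^*$ differ.

Draw $\mu\sim\nu$, the polynomial $g$, and the coin independently. Put $x=x^*\oplus\xi(g)$, and define $S$ as follows.

- The string $j^*$ is in $S$ exactly when $\mu=\mathrm{idle}$, or when $\mu=\mathrm{match}$ and $g=0$.
- A string $j\ne j^*$ is in $S$ exactly in three cases: $\mu$ is a main mode; $\mu=\mathrm{differ}(t(j))$ and $g=0$; or $\mu=\mathrm{fill}(t,j_t)$ for some $t\ne t(j)$.

Let $\sigma$ be the distribution of the resulting ranking. Any six or fewer bits of $x$ are jointly uniform and independent of $\mu$. Hence $P^\sigma$ agrees with $Q$ on auxiliary pairs. It remains to check (4).

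The probability that $j^*\in S$ is $(L+k-1)\delta+\delta$. For $j\ne j^*$ it is $L\delta+\delta+(k-1)\delta$. Both equal $(L+k)\delta$, which verifies the comparisons with $z_1$ and $z_2$. It also follows that

$$
\Pr[j\in S,\ j'\notin S]=\Pr[j\notin S,\ j'\in S].
$$

The coin breaks ties within a block evenly, so $P^\sigma(j\succ j')=1/2$.

An item is above $j$ exactly when it is active and $j\in S$. For $j^*$, the idle mode contributes nothing. The event $\{\mu=\mathrm{match},\,g=0\}$ has probability $\delta$, and its active items are exactly $D_{j^*}$. For $j\ne j^*$, the main modes contribute $\delta$ to each $d_l$. The differ mode contributes $\delta$ to $c$ and to $e_{t(j),j_{t(j)}}$, and the fill modes contribute $\delta$ to each remaining $e_{t,j_t}$. No clause item receives a contribution, because $x=x^*$ when $g=0$. Thus $P^\sigma(y\succ j)=\delta\mathbf 1\{y\in D_j\}$ for every item $y$ and every $j\in B$.

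The remaining entries of (4) are immediate from the block order. Hence $P^\sigma=Q$.

The string $j^*$ is first exactly in the main modes, so $w_{j^*}^\sigma=L\delta$. All mode probabilities are multiples of $\delta$, so $\sigma$ can be realized by $2H/\delta=O(n^6(L+n^7))$ equally weighted evaluators. This proves part 1.

### E.4 All profiles inducing the matrix

Let $\rho$ be any profile with $P^\rho=Q$. In this subsection, probabilities refer to $\rho$, and statements about rankings refer to its support. We repeatedly use one fact: if one event implies another and they have equal probability, then they coincide on the support.

**Step 1: Every ranking encodes a configuration.** Call a state $s$ *on* if $q_s\succ p_s$. Two conflicting states cannot both be on, since (U1) would give the cycle

$$
q_s\succ p_s\succ q_{s'}\succ p_{s'}\succ q_s .
$$

For fixed $T$, the states with variable set $T$ conflict pairwise. By (5), their probabilities of being on sum to one. So exactly one of them is on in each ranking.

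The on states have the same mode and agree on common variables. They are therefore exactly the states selected by a unique configuration $(\mu,x)$. By (5), the mode has distribution $\nu$. From now on, activity refers to this configuration.

**Step 2: Activity determines position.** Let $y$ be an item or $a$. If $y$ is active, one of its triggers $s$ is on, and (U2) and (U3) give

$$
y\succ q_s\succ p_s\succ z_3 .
$$

By Step 1 and (6), the probability that $y$ is active equals $Q(y\succ z_3)$. Hence $y$ is active if and only if $y\succ z_3$.

For an item $y$, the event $y\succ z_2$ implies $y\succ z_3$, and (7) makes the two events equal. Together with (U4), this shows that active items lie between $z_1$ and $z_2$, while inactive items lie below $z_3$.

Each of the events $a\succ z_1$ and $a\succ j$, for $j\in B$, implies $a\succ z_3$. By (4) and (7), all these events have equal probability. So an active $a$ is above $z_1$ and all of $B$. By (U4), we conclude that

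$$
a\text{ is first outside the main modes, and is below }z_3\text{ in the main modes}. \tag{8}
$$

**Step 3: The losses of each string.** Call $j\in B$ *low* if $z_1\succ j$. The event $z_2\succ j$ implies that $j$ is low, and has the same probability by (4). So a low string is below $z_2$ and hence below every active item. A string that is not low is above every item, and every string is above the inactive items by (U3).

Thus an item $y$ is above $j$ exactly when $y$ is active and $j$ is low. By (4),

$$
\Pr[y\text{ is active and }j\text{ is low}]=\delta\,\mathbf 1\{y\in D_j\}. \tag{9}
$$

In particular, when $j$ is low, every active item belongs to $D_j$. The table of modes gives two consequences.

- **(A)** If $j$ is low in mode $\mathrm{match}$, then $x$ satisfies $\varphi$ and has prefix $j$.
- **(B)** If $j$ is low in mode $\mathrm{differ}(t)$, then $x$ satisfies $\varphi$ and $x_t\ne j_t$.

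**Step 4: Proof of part 2.** Let $j\in B$ be a string that is not extendable. By (A), it is never low in mode $\mathrm{match}$. The only other mode in which $d_l$ is active is $\mathrm{main}(l)$. Applying (9) to $d_l$ gives

$$
\Pr[\mu=\mathrm{main}(l)\text{ and }j\text{ is low}]=\delta=\Pr[\mu=\mathrm{main}(l)].
$$

So $j$ is low in every ranking with a main mode.

Suppose $j^*$ is the only extendable string in $B$. By (8) and (U4), the first alternative in a main mode is then $j^*$ or $z_1$. Hence $w_a^\rho=1-L\delta$ and $w_{j^*}^\rho+w_{z_1}^\rho=L\delta$. Since $\rho$ was arbitrary,

$$
V\le(1-L\delta)+2L\delta\le3/2 .
$$

Proposition 2.2 gives $\alpha^{\rm opt}(Q)\ge2/3$.

**Step 5: Proof of part 3.** Suppose also that every satisfying assignment has prefix $j^*$. By (B), $j^*$ is never low in a differ mode. The item $c$ is active only in the match and differ modes, so (9) gives

$$
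\Pr[\mu=\mathrm{match}\text{ and }j^*\text{ is low}]=\delta .
$$

Every $d_l$ is active on this event, which therefore accounts for all the probability in (9) for the pair $(d_l,j^*)$. It follows that $j^*$ is never low in mode $\mathrm{main}(l)$.

By Step 4, $j^*$ is first in every main mode. Thus $w_{j^*}^\rho=L\delta$ and $w_a^\rho=1-L\delta$ for every $\rho$ inducing $Q$, and $Q$ is identified. ∎

## Appendix F. Proof of Theorem 4.1

**Step 1: Choice of parameters.** Fix an integer $h>7/(1-2\kappa)$. Let $\varphi$ be a 3-CNF formula with $n$ variables and no repeated clauses. We may assume $n$ is large, since bounded $n$ can be handled by exhaustive search. Put $L=n^h$ and $K=L^2$, and apply Lemma 4.3 to a set $B$ of exactly $K$ strings. Then

$$
M=K\left(1+O(n^3/L)\right)\le2L^2 .
$$

Suppose $j^*\in B$ is extendable, and let $\sigma$ be the profile from part 1 of the lemma. Since $h\ge8$, it has $O(n^6L)\le M$ evaluators. If (2) holds at $\sigma$, then $\pi=F(Q)$ satisfies

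$$
K\pi(j^*)\ge\left(1+M^{-\kappa}\right)\cdot2w^\sigma_{j^*}\cdot\frac KM
\ge\left(1+\tfrac12L^{-2\kappa}\right)\left(1-O(n^7/L)\right)\ge1+\frac1L . \tag{10}
$$

The last inequality holds for large $n$, because $n^7/L=o(L^{-2\kappa})$ by the choice of $h$.

Some member of $B$ has probability at most $1/K$. By (10), $j^*$ does not minimize $\pi$ on $B$. Nor does it minimize any estimate $\hat\pi$ that is within $1/(3KL)$ of $\pi$ on every member of $B$.

**Step 2: Searching by deletion.** Start with a list containing the empty string. For $k=1,\dots,n$, do the following.

1. Replace each string in the list by its two extensions of length $k$.
2. While the list has at least $K$ strings, choose $K$ of them as $B$ and compute $Q$. Use $F$ to compute or estimate the policy on $Q$, and delete from the list a member of $B$ with the smallest value.

At the end, test whether any remaining string satisfies $\varphi$.

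The list always has fewer than $2K$ strings, so there are at most $nK$ deletions. If $B$ has no extendable string, $Q$ need not be a preference function. We therefore stop each call to $F$ at its polynomial time bound, and delete an arbitrary member of $B$ if no valid output has appeared.

**Step 3: Proof of part 2.** Suppose $\varphi$ is satisfiable. We claim that the list always contains an extendable string. Extension preserves this property. A deletion preserves it if $B$ contains no extendable string, or at least two.

If $B$ contains exactly one extendable string $j^*$, Lemma 4.3 gives $\alpha^{\rm opt}(Q)\ge2/3$. So (2) holds at the profile of Step 1, and $j^*$ is not deleted. This proves the claim. The final list thus contains a satisfying assignment, and the search decides 3-SAT in deterministic polynomial time. Hence $\mathsf P=\mathsf{NP}$.

**Step 4: Proof of part 1.** Suppose $\varphi$ has a unique satisfying assignment $x^*$. Whenever $B$ contains the current prefix $j^*$ of $x^*$, Lemma 4.3 shows that $Q$ is identified. So (2) applies, and by Step 1 the prefix survives, provided the estimates have error at most $1/(3KL)$.

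If $F$ is efficiently computable, we use its exact values. If it is efficiently samplable, we use empirical frequencies from $O(K^2L^2\log(nK))$ fresh samples per deletion. By Hoeffding's inequality and a union bound, with probability at least $2/3$ all estimates in the calls involving a prefix of $x^*$ are accurate enough.

The search therefore finds $x^*$ in polynomial time with probability at least $2/3$. The Valiant–Vazirani theorem, as stated in Appendix A, gives $\mathsf{NP}=\mathsf{RP}$. ∎
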